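\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite,geometry}
\numberwithin{equation}{section}
\newcommand{\br}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\nn}{\boldsymbol{n}}
\newcommand{\xx}{\boldsymbol{\xi}}
\newcommand{\TT}{\boldsymbol{T}}
\newcommand{\NN}{\boldsymbol{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Navigation for Monitoring Unsteady Environmental Boundaries with No Reserve in the Turning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

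\begin{document}
\maketitle

\begin{abstract}
A Dubins-car robot has to reach and follow an isoline of an unknown unsteady field. It measures only the field value and the rate of this reading. Matveev, Hoy, Ovchinnikov, Anisimov, and Savkin proved that a relay law succeeds if the robot can follow every isoline of its operational zone in both directions, with positive reserves in speed and in turning rate. We show that the reserve in turning rate may be zero. Moreover, the turning condition is needed for one direction only, except on the two initial turning circles during an initial time interval. We keep the reserve in speed, the regularity assumptions on the field, and a weaker form of the assumption about the initial turns. For explicit, very small controller parameters, the robot stays in the zone and the error decays exponentially. The original law suffices if the reading does not initially change too slowly; one preliminary turn covers all initial headings. Examples show that the reserve in speed cannot be dropped. They also show that for deterministic causal controllers that keep the robot in the zone, the turning bound cannot be relaxed and faster than exponential convergence cannot be guaranteed.
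\end{abstract}

\section{Introduction}
The edge of an oil slick, a contaminant cloud, or an algal bloom can be modeled as a curve on which a scalar field takes a critical value. This curve drifts and deforms. A mobile sensor can display it by traveling along it, but the sensor usually reads the field at one point only, and its carrier cannot turn arbitrarily fast. It is therefore natural to ask how agile the carrier has to be.

A sliding mode law that needs no gradient estimate was justified for range-only target following in \cite{MTS11} and for steady fields in \cite{MTS12}. Matveev, Hoy, Ovchinnikov, Anisimov, and Savkin \cite{source,Auto15} extended it to general unsteady fields. They also found two conditions that are necessary for a robot to stay on a moving isoline \cite[Proposition~4.1]{source}. First, the front speed of the isoline must not exceed the speed of the robot. Second, the turning rate demanded by the isoline in the chosen direction of travel must not exceed the available rate $\overline{u}$. Their main result \cite[Theorem~4.1]{source} imposes these conditions throughout an operational zone, for both directions, and with positive reserves $\Delta_\lambda$ and $\Delta_u$, respectively. Its set of admissible controller parameters becomes empty at $\Delta_u=0$.

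Subsequent work developed the kinematics of dynamic fields \cite{MSS16} and treated robots that move in a changing medium \cite{TAC24}. Dong and You \cite{DY} proposed a continuous controller with unlimited turning rate. For general steady fields, they obtained a local result with a residual error. For a moving target, the PD-like law of \cite{DYXH} gives a bounded error, and its saturated version is considered under a strict maneuverability inequality. A non-strict curvature bound does appear in path following \cite{BBBC}; see also \cite{XY}. There, however, the path is fixed, and the controller knows the lateral error, the heading error, and the sign of the curvature. We know of no convergence result for general unknown unsteady fields that dispenses with the reserve in turning rate.

This paper shows that the reserve is not needed. The necessary inequality on the turning rate, imposed in the operational zone exactly as it stands, is sufficient under the remaining assumptions of \cite{source}. The inequality for the opposite direction is used only on the initial turning circles and for a limited time. The assumption of \cite{source} on the rotation of the gradient can be dropped if the initial discs stay in the zone long enough. We also obtain an exponential rate of convergence. The price is a very conservative choice of the controller parameters and, for some initial headings, one preliminary turn.

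With no reserve, the equivalent control may leave the admissible range, so the proof cannot rest on a sliding mode. It rests on a geometric fact. Because the isolines are slower than the robot and do not cross one another, an isoline inside the zone cannot demand the maximal turning rate during a whole revolution. Lemma~\ref{lem.turn} is a quantitative form of this fact. It implies that the relay regains its authority within every revolution. The relay law, the field characteristics, and the use of initial circles are taken from \cite{source,MTS12}. The proof of the lemma also borrows a classical step from the chord comparison theorems of Schwarz and Schur; see, e.g., \cite{Chern}.

Sections~\ref{sec.setup} and \ref{sec.quant} introduce the problem and the notation. Section~\ref{sec.main} states the main result, and Section~\ref{sec.scen} illustrates it and examines its sharpness. The proof occupies Sections~\ref{sec.tech} and \ref{sec.proof}.

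\section{Problem Statement and the Navigation Law}\label{sec.setup}
A planar robot has constant speed $v$, and its angular velocity is bounded by $\overline{u}$. Throughout, we measure time in the unit $1/\overline{u}$ and length in the unit $v/\overline{u}$. Thus $v=\overline{u}=1$, and the position $\rr=(x,y)^\top$ and the heading $\theta$ obey
\begin{equation}\label{model}
\dot{\rr}=\ee(\theta):=(\cos\theta,\sin\theta)^\top,\qquad \dot\theta=u,\quad |u|\le 1,\qquad \rr(0)=\rr_{\rm in},\quad \theta(0)=\theta_{\rm in}.
\end{equation}
The field $D(t,\rr)$ is unknown. The robot measures $d(t):=D[t,\rr(t)]$ and $\dot d(t)$. Given a level $d_0\in[d_-,d_+]$, it has to drive the error $z:=d-d_0$ to zero without leaving the operational zone
\begin{equation}\label{zone}
\M:=\{(t,\rr): t\ge0,\ d_-\le D(t,\rr)\le d_+\}.
\end{equation}
The cases $d_0=d_\pm$ are allowed; in them, any overshoot is forbidden.

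We study the law of \cite{source}, which has two parameters $\gamma,\delta>0$:
\begin{equation}\label{law}
u=-\sgn S,\qquad S:=\dot d+\chi(z),\qquad \chi(z):=\min\{\gamma|z|,\mu\}\sgn z,\qquad \mu:=\gamma\delta .
\end{equation}
Where $S=0$, any measurable control with values in $[-1,1]$ is admitted. This differential inclusion has solutions, and they include all Filippov solutions \cite{Fil}. Our claims concern every non-extendable solution.

The law \eqref{law} may be preceded by the following \emph{launching turn}. Put $\sigma:=1$ if $\dot d(0)\le0$ and $\sigma:=-1$ otherwise. Apply $u\equiv\sigma$ until the first time when either $\sigma\dot d=\mu$, or $\sigma\dot d$ returns to zero after having been negative. This turn is performed once and involves no new parameters or measurements.

\section{Characteristics of the Field and of Motion along Its Isolines}\label{sec.quant}
The following quantities were introduced in \cite[Section~3]{source}. They are defined wherever $D$ is of class $C^2$ and its spatial gradient $\nabla D$ is nonzero.
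\begin{itemize}
\item $\rho=\|\nabla D\|$ is the density of isolines.
\item $\NN=\nabla D/\rho=\ee(\psi+\pi/2)$ and $\TT=\ee(\psi)$ are the unit normal and tangent of the isoline. This defines the angle $\psi$ modulo $2\pi$. The derivatives along these vectors are denoted by $\partial_N$ and $\partial_T$.
\item $\lambda=-D'_t/\rho$ is the front velocity. We put $\partial_0:=\partial_t+\lambda\partial_N$.
\item $\varkappa=\partial_T\psi$, $\omega=\partial_0\psi$, and $\alpha=\partial_0\lambda$ are the curvature, angular velocity, and front acceleration of the isoline.
\item $v_\rho=\partial_0\ln\rho$, $\tau_\rho=\partial_T\ln\rho$, and $n_\rho=\partial_N\ln\rho$ are the growth rates of the density.
\end{itemize}
By \cite[Lemmas~3.1 and 6.1]{source},
\begin{equation}\label{ident}
\partial_N\psi=-\tau_\rho,\qquad \partial_T\lambda=\omega,\qquad \partial_N\lambda=-v_\rho,\qquad
D''=\rho\begin{pmatrix}-\varkappa&\tau_\rho\\ \tau_\rho&n_\rho\end{pmatrix},
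\end{equation}
where the spatial Hessian $D''$ is written in the frame $[\TT,\NN]$.

Where $|\lambda|<1$, we also put
\begin{equation}\label{theta}
\begin{gathered}
\beta:=\arcsin\lambda,\qquad v_T:=\cos\beta,\qquad \Theta_+:=\psi+\beta,\qquad \Theta_-:=\psi-\pi-\beta,\\
U_\pm:=2\omega\pm\left(\varkappa v_T+\alpha/v_T\right).
\end{gathered}
\end{equation}
Since $\ee(\Theta_\pm)=\lambda\NN\pm v_T\TT$, the angles $\Theta_\pm$ are the two headings that keep the field value constant. The next lemma shows that $U_\pm$ are the corresponding turning rates. The necessary turning condition of \cite{source} reads $|U_+|\le1$ or $|U_-|\le1$, depending on the direction of travel.

\begin{lemma}\label{lem.theta}
The angles $\Theta_\pm$ are locally of class $C^1$, and
\[
\partial_t\Theta_\pm+\spr{\nabla\Theta_\pm}{\ee(\Theta_\pm)}=U_\pm,\qquad
\nabla\Theta_\pm=\Big(\varkappa\pm\frac{\omega}{v_T}\Big)\TT-\Big(\tau_\rho\pm\frac{v_\rho}{v_T}\Big)\NN .
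\]
\end{lemma}
\begin{proof}
We have $d\Theta_\pm=d\psi\pm d\lambda/v_T$, so \eqref{ident} gives the second formula. The left-hand side of the first one equals
$\partial_0\Theta_\pm\pm v_T\partial_T\Theta_\pm=(\omega\pm\alpha/v_T)+(\pm\varkappa v_T+\omega)$.
\end{proof}

\section{Assumptions and the Main Result}\label{sec.main}
We suppose that $D$ is defined and of class $C^2$ on a relatively open subset of $[0,\infty)\times\br^2$, and that the zone \eqref{zone} is closed in $[0,\infty)\times\br^2$. The first assumption is the regularity requirement of \cite{source}.

\begin{assumption}\label{ass.reg}
There are constants $b_\rho>0$ and $b_\tau,b_n,b_\varkappa,b_v,b_\alpha$ such that in $\M$,
\[
\rho\ge b_\rho^{-1},\quad |\tau_\rho|\le b_\tau,\quad |n_\rho|\le b_n,\quad |\varkappa|\le b_\varkappa,\quad |v_\rho|\le b_v,\quad |\alpha|\le b_\alpha .
\]
\end{assumption}

The second assumption concerns maneuverability. Its turning condition involves one direction and no reserve.

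\begin{assumption}\label{ass.man}
There is $\Delta_\lambda>0$ such that in $\M$,
\begin{equation}\label{man}
|\lambda|\le1-\Delta_\lambda,\qquad |U_+|\le 1 .
\end{equation}
\end{assumption}

These bounds enter our estimates through the constants
\begin{equation}\label{LE}
L:=b_\varkappa+b_\tau+2b_n+\frac{1+b_\omega+b_v}{c},\qquad E:=e^{2\pi L},
\end{equation}
where $c:=\sqrt{1-(1-\Delta_\lambda)^2}$ and $b_\omega:=(1+b_\varkappa+b_\alpha/c)/2$.

The \emph{initial circles} are the two paths generated by $u\equiv\pm1$ from the initial state. The closed discs they bound are the \emph{initial discs}.

\begin{assumption}\label{ass.disc}
There is a natural number $k$ such that for $0\le t\le T_k:=2\pi k$, both initial discs lie in the zone \eqref{zone} and $|U_-|\le1$ on the initial circles. Moreover, at least one of the following holds:
\begin{enumerate}
\item[\rm(a)] the net rotation of $\nabla D(t,\rr_{\rm in})$ over $[0,T_k]$ is at most $2\pi(k-1)$ in absolute value;
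\item[\rm(b)] $k\ge E^{12}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th.main}
Let Assumptions~{\rm\ref{ass.reg}--\ref{ass.disc}} hold, and let
\begin{equation}\label{tune}
0<\gamma\le E^{-3},\qquad 0<b_\rho\mu\le E^{-14}.
\end{equation}
Suppose that either
\begin{enumerate}
\item[\rm(A)] the robot performs the launching turn and then obeys \eqref{law}, or
\item[\rm(B)] it obeys \eqref{law} from the start and $|\dot d(0)|>2LE^{2k}\mu$.
\end{enumerate}
Then the motion is defined for all $t\ge0$ and remains in the zone \eqref{zone}. There is $t_1\le T_k+2\pi$ such that for $t\ge t_1$, the error $z=d-d_0$ does not change sign, $|z|$ does not increase, and
\begin{gather}
|z(t+4\pi)|+\frac{|\chi[z(t+4\pi)]|}{5L^2}\le|z(t)|,\label{rate}\\
|\dot z|\le|z|,\qquad \operatorname{dist}(\theta-\Theta_+,2\pi\mathbb Z)\le b_\rho|z| .\label{head}
\end{gather}
In particular, $d(t)\to d_0$ exponentially fast as $t\to\infty$.
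\end{theorem}

By \eqref{rate}, the error loses at least $\mu/(5L^2)$ in every $4\pi$ time units until $|z|\le\delta$. From then on, it is divided by at least $1+\gamma/(5L^2)$ in each such period. By \eqref{head}, the robot eventually moves along the isolines with the greater field values on its left.

\begin{remark}
Theorem~4.1 of \cite{source} requires $\max\{|U_+|,|U_-|\}\le1-\Delta_u$ in all of $\M$, with $\Delta_u>0$, and it requires (a). So its assumptions on the field imply ours. Its tuning rule forces $\mu\to0$ as $\Delta_u\to0$, whereas \eqref{tune} does not involve $\Delta_u$. Case (A) covers every initial heading. Case (B) shows that if $\dot d(0)\ne0$, the unmodified law succeeds for $\gamma\le E^{-3}$ and all small enough $\delta$.
\end{remark}

\begin{remark}
The powers of $E$ have not been optimized, and \eqref{tune} is not meant as a practical tuning rule. When a substantial reserve is available, the rule of \cite{source} typically allows much larger parameters. We do not claim that the condition on $U_-$ in Assumption~\ref{ass.disc} is necessary.
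\end{remark}

\section{Particular Scenarios and Sharpness of the Conditions}\label{sec.scen}
\subsection{Escorting a maneuvering target at the least feasible range}
Let a target $\rr^0(\cdot)\in C^2$ satisfy $\|\dot{\rr}^0\|\le v_0<1$ and $\|\ddot{\rr}^0\|\le a_0$. The robot has to escort it at the range $R_0>0$. Thus $D=-R$, where $R:=\|\rr-\rr^0(t)\|$, and $d_0=-R_0$. By \cite[Proposition~5.1]{source}, this range can be maintained against all such targets only if
\begin{equation}\label{radial}
\frac{a_0}{\sqrt{1-v_n^2}}+\frac{\big(\sqrt{1-v_n^2}+\sqrt{v_0^2-v_n^2}\big)^2}{R_0\sqrt{1-v_n^2}}\le1\qquad\forall v_n\in[0,v_0].
\end{equation}
For a robot that starts far enough from the target, the same inequality is sufficient.

\begin{proposition}
Let \eqref{radial} hold, and let $R_{\rm in}:=\|\rr_{\rm in}-\rr^0(0)\|\ge R_0+2+4\pi v_0$. Then there are $\gamma,\delta$, depending only on $v_0,a_0,R_0$, such that under the launching turn followed by \eqref{law}, the range never drops below $R_0$ and tends to $R_0$ exponentially fast.
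\end{proposition}
\begin{proof}
Take the zone $R_0\le R\le R_{\rm in}+2+4\pi v_0$. As computed in \cite[Section~5.1]{source}, we have $\rho=1$, $\tau_\rho=n_\rho=v_\rho=0$, and
\[
\lambda=\spr{\dot{\rr}^0}{\NN},\qquad \varkappa=\frac1R,\qquad \omega=-\frac{\spr{\dot{\rr}^0}{\TT}}{R},\qquad \alpha=\spr{\ddot{\rr}^0}{\NN}+\frac{\spr{\dot{\rr}^0}{\TT}^2}{R}.
\]
Hence $\pm v_TU_\pm=\spr{\ddot{\rr}^0}{\NN}+(v_T\mp\spr{\dot{\rr}^0}{\TT})^2/R$, and \eqref{radial} gives $|U_\pm|\le1$ for $R\ge R_0$. So Assumptions~\ref{ass.reg} and \ref{ass.man} hold, and $L$ depends only on $v_0,a_0,R_0$.

For $t\le4\pi$, the target stays in a disc of radius $4\pi v_0$ about $\rr^0(0)$. Hence the initial discs stay in the zone, and the gradient at $\rr_{\rm in}$ rotates by less than $\pi$. Assumption~\ref{ass.disc} holds with $k=2$, and Theorem~\ref{th.main} applies.
\end{proof}

For a steady target, this covers the orbit of the minimal turning radius $R_0=1$. If $R_0<1$, no control achieves $R\to R_0$, because $\frac{d^2}{dt^2}(R^2/2)\ge1-R$. So the bound $|U_+|\le1$ in \eqref{man} cannot be replaced by $|U_+|\le1+\eta$ for any $\eta>0$.

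\subsection{A traveling ripple that can be followed in one direction only}
Let $D=y-f(x-t/2)$ with $f\in C^2$ and $\sup|f''|=3$. Motion along an isoline satisfies $\sin\Theta_\pm=f'\cdot(\cos\Theta_\pm-1/2)$. Differentiation gives
\[
U_\pm=\frac{(\cos\Theta_\pm-1/2)^2}{\cos\Theta_\pm+f'\sin\Theta_\pm}\,f'' .
\]
If $\sup|f'|$ is small, then $\cos\Theta_\pm$ is uniformly close to $\pm1$. Thus $\sup|U_+|$ is close to $3/4$, whereas $\sup|U_-|$ is close to $27/4$. Let $f$ vanish on $(-\infty,x_{\rm in}+2]$, and let $[d_-,d_+]\supset[y_{\rm in}-2,y_{\rm in}+2]$. Then Assumptions~\ref{ass.reg}--\ref{ass.disc} hold with $k=1$, although the two-sided condition of \cite{source} fails.

\subsection{Straight fronts: what no controller can achieve}
A \emph{causal controller} is any rule that assigns a motion of \eqref{model} to each field of a given class, in such a way that fields coinciding up to some time produce the same motion up to that time. It is deterministic, but it may know the entire past of the field.

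\begin{proposition}\label{prop.sharp}
The following claims hold, with $d_0=d_+$ in each of them.
\begin{enumerate}
\item[\rm(i)] If the first inequality in \eqref{man} is weakened to $|\lambda|<1$, there are an admissible field and initial state for which no control achieves $d\to d_0$.
\item[\rm(ii)] There is a class of fields that satisfy Assumptions~{\rm\ref{ass.reg}--\ref{ass.disc}} with common constants and have the following property. Any causal controller that keeps the robot in the zone for all of them yields
$|z(t)|\ge(7-2\pi)e^{-(t-2\pi)/\sin1}$, $t\ge2\pi$, for one of them.
\item[\rm(iii)] Let $\eta>0$. Keep $|U_+|\le1$ on the desired isoline, but weaken it to $|U_+|\le1+\eta$ in the rest of $\M$. Then there is a class of admissible fields with common constants such that no causal controller keeps the robot in the zone for all of them.
\end{enumerate}
\end{proposition}
\begin{proof}
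Let $g(t):=\int_0^t\sin\beta(s)\,ds$, where $\beta\in C^1$, $|\beta|<\pi/2$, $|\dot\beta|\le1$, and $\beta=0$ on $[0,2\pi]$. For $D=y-g(t)$, we have
\[
\rho=1,\quad \lambda=\sin\beta,\quad \alpha=\dot\beta\cos\beta,\quad U_\pm=\pm\dot\beta,\quad \varkappa=\omega=\tau_\rho=n_\rho=v_\rho=0 .
\]
Take $d_0=d_+=0$, $y_{\rm in}\le-2$, and $d_-=y_{\rm in}-2$. Then Assumption~\ref{ass.disc} holds with $k=1$.

(i) Let $\beta$ tend to $\pi/2$ so fast that $J:=\int_0^\infty(1-\sin\beta)\,dt<\infty$, and take $y_{\rm in}<-J$. Then $d(t)\le y_{\rm in}+J<0$ for any control.

(ii) Take $y_{\rm in}=-7$ and all $g$ with $|\beta|\le1$. Suppose that a causal controller always ensures $y\le g$, and consider its motion for $g\equiv0$. We claim that
\begin{equation}\label{slow}
y(t)+\dot y(t)\sin1\le0\qquad\forall t\ge2\pi .
\end{equation}
This is clear if $\dot y(t)\le0$. Let $\dot y(t)=\sin\zeta$ with $\zeta\in(0,\pi/2]$. Since $\arcsin\dot y$ is $1$-Lipschitz, any continuation of the motion satisfies $\dot y(t+s)\ge\sin(\zeta-s)$ for $s\in[0,1]$. There are admissible functions $\beta$ that vanish up to time $t$ and for which $\beta(t+s)$ approximates $-s$ uniformly on $[0,1]$. By causality, the inequality $y(t+1)\le g(t+1)$ gives in the limit
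\[
0\ge y(t)+\int_0^1[\sin(\zeta-s)+\sin s]\,ds\ge y(t)+\sin\zeta\sin1 .
\]
This proves \eqref{slow}. Since $y(2\pi)\le2\pi-7$, the bound in (ii) follows.

(iii) Keep the data from (ii), but put $D=[y-g(t)]/m(t)$. Here $m>0$ is a fixed $C^2$ function such that $m=1$ on $[0,2\pi]$, $0\le-\dot m/m\le2$, and $-\dot m/m=2$ for large $t$. We can make $\sup(|\dot m|+|\ddot m|)$ arbitrarily small: let $m$ first decrease slowly to a tiny value, and only then raise $-\dot m/m$ to $2$.

On the isoline of level $d_\ast\in[-9,0]$, we now have $\lambda=\sin\beta+d_\ast\dot m$ and $\alpha=\dot\beta\cos\beta+d_\ast\ddot m$. Also $\rho=1/m\ge1$, $v_\rho=-\dot m/m$, and $\varkappa=\omega=\tau_\rho=n_\rho=0$. So all these fields are admissible for a suitable $m$. Staying in the zone again requires $y\le g$, and hence \eqref{slow} for $g\equiv0$. It also requires $|y|\le9m=O(e^{-2t})$ for $g\equiv0$. These requirements are incompatible, since $1/\sin1<2$.
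\end{proof}

\section{Technical Facts Underlying the Proof of Theorem~\ref{th.main}}\label{sec.tech}
From now on, Assumptions~\ref{ass.reg}--\ref{ass.disc} and \eqref{tune} hold. By multiplying $D,d_0,d_\pm,\delta,\mu$ by $b_\rho$, we may assume that $b_\rho=1$, and so $\rho\ge1$. We put
\[
\eps:=E^{-10}
\]
and repeatedly use the inequalities $L\ge1$ and $E\ge500L^3$.

Along a motion of the robot, let $\varphi_\pm:=\theta-\Theta_\pm$ and $w_\pm:=\rho\varphi_\pm$, with continuous branches of the angles. We drop the index $+$. Note that $|\varphi|\le|w|$.

The substitution
\[
D(t,x,y)\mapsto-D(t,x,-y),\qquad (y,\theta,u,d_0,d_\pm)\mapsto(-y,-\theta,-u,-d_0,-d_\mp)
\]
preserves the assumptions and the law \eqref{law}. It reverses the signs of $z$, $\dot d$, $\varphi$, and $w$. We call it the \emph{mirror symmetry}.

\begin{lemma}\label{lem.basic}
In $\M$, we have $\cos\beta\ge1/L$ and $\|\nabla\Theta_\pm\|\le L$. Along any motion in $\M$,
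\begin{gather}
\Big|\frac{d}{dt}\ln\rho\Big|\le L,\qquad |\dot\varphi_\pm-(u-U_\pm)|\le L|\varphi_\pm|,\qquad |\dot w_\pm-\rho(u-U_\pm)|\le2L|w_\pm|,\label{dyn}\\
\dot d=\rho[\sin(\beta+\varphi)-\sin\beta];\qquad |\varphi|\le\frac1L\ \Rightarrow\ \dot d=\nu w\ \text{ with }\ \frac1{2L}\le\nu\le1.\label{dotd}
\end{gather}
If at time $t$ the points $\rr$ and $\pp$ are joined within the zone by a curve of length at most $\ell\le1/L$, then
\begin{equation}\label{taylor}
\begin{gathered}
\|\nabla D(t,\pp)-\nabla D(t,\rr)\|\le2L\ell\rho(t,\rr),\\
|D(t,\pp)-D(t,\rr)-\spr{\nabla D(t,\rr)}{\pp-\rr}|\le L\ell^2\rho(t,\rr).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{man}, $v_T\ge c\ge1/L$ and $|\omega|\le b_\omega$. So Lemma~\ref{lem.theta} bounds $\nabla\Theta_\pm$. Along the motion,
\[
\frac d{dt}=\partial_0+\spr{\ee(\theta)}{\TT}\partial_T+\big(\spr{\ee(\theta)}{\NN}-\lambda\big)\partial_N .
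\]
This gives the formula for $\dot d$ and the bound $|\frac d{dt}\ln\rho|\le b_v+b_\tau+2b_n\le L$. By Lemma~\ref{lem.theta},
$\dot\varphi_\pm=u-U_\pm-\spr{\nabla\Theta_\pm}{\ee(\theta)-\ee(\Theta_\pm)}$, which yields the rest of \eqref{dyn}. In \eqref{dotd}, $\nu=\int_0^1\cos(\beta+s\varphi)\,ds\ge1/L-|\varphi|/2$.

Finally, $\|D''\|\le L\rho$ by \eqref{ident}. So at arc length $s\le1/L$ from $\rr$, the gradient differs from $\nabla D(t,\rr)$ by at most $(e^{Ls}-1)\rho(t,\rr)\le2Ls\rho(t,\rr)$. Integration completes the proof of \eqref{taylor}.
\end{proof}

In particular, while $u=1$ we have
\begin{equation}\label{left}
\dot\varphi\ge-L|\varphi|,\qquad \dot w\ge-2L|w| ,
\end{equation}
so the inequality $\varphi\ge0$ persists. The same is true of $\varphi_-$ and $w_-$ wherever $|U_-|\le1$. By themselves, these inequalities do not force $\varphi$ to grow. The next lemma does, and it takes the place of the missing reserve.

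\begin{lemma}\label{lem.turn}
Let the robot move in $\M$ with $u\equiv1$ and $|\varphi|\le\eps$ during $[t_0,t_0+2\pi]$. Then
\begin{enumerate}
\item[\rm(i)] $\varphi(t)\ge0$ for some $t\in(t_0,t_0+2\pi)$;
\item[\rm(ii)] $\max_{[t_0,t_0+2\pi]}|w|\ge E^{-3}\min\{\eps,\ d_+-d(t_0)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We count time from $t_0$. Let $\ee(t):=\ee[\theta(t)]$ and $\nn(t):=\ee[\theta(t)+\pi/2]$. Field quantities without arguments are taken at the robot's location. Put $\rho_0:=\rho|_{t=0}$ and $I:=\int_0^{2\pi}|\varphi|\,dt$. By \eqref{dyn}, $\rho_0/E\le\rho\le E\rho_0$.

A \emph{tracer} is a solution of $\dot{\pp}=\ee[\Theta_+(t,\pp)]$. The field is constant along a tracer, so a tracer that starts in $\M$ stays there forever. Its speed is $1$, and its turning rate is $U_+\in[-1,1]$.

\emph{Step 1: comparison with a tracer.} Let $h\in[0,\eps]$ be such that the segment from $\rr(0)$ to $\rr(0)+h\nn(0)$ lies in the zone at time $0$. Let $\pp(t)$ be the tracer that starts at the far end of this segment, and put $G(t):=D[t,\pp(t)]-d(t)$. We claim that
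\begin{equation}\label{key}
G\ge0\ \text{ on }[0,2\pi]\quad\Longrightarrow\quad\int_0^{2\pi}G\,dt\le\rho_0E^{-2}(h+I).
\end{equation}

Let $P_{t,s}$ be the flow of tracers from time $s$ to time $t$, where $0\le s\le t\le2\pi$. Since $\|\nabla\Theta_+\|\le L$, its Jacobian $P'_{t,s}$ has norm at most $E$ at the points of the zone. The curve $s\mapsto P_{t,s}[\rr(s)]$ joins $P_{t,0}[\rr(0)]$ to $\rr(t)$. Its velocity is $P'_{t,s}\big(\ee(s)-\ee[\Theta_+(s,\rr(s))]\big)$, whose norm is at most $E|\varphi(s)|$. We append to this curve the image of the initial segment under $P_{t,0}$. Thus $\rr(t)$ and $\pp(t)$ are joined at time $t$, within the zone, by a curve of length at most
\[
\ell:=E(h+I)\le8E\eps\le1/L .
\]
For $\xx:=\pp-\rr$, Lemma~\ref{lem.basic} therefore gives
\begin{equation}\label{xi}
\|\xx\|\le\ell,\qquad \|\dot{\xx}\|\le L\ell+|\varphi|,\qquad \spr{\NN}{\xx}\ge G/\rho-L\ell^2 .
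\end{equation}

Write $\xx=\xi_1\ee+\xi_2\nn$ and $\vartheta:=\beta+\varphi$. Then $\NN=\ee\sin\vartheta+\nn\cos\vartheta$ and $\cos\vartheta\ge1/(2L)$. Since $G\ge0$, the last inequality in \eqref{xi} implies that
\[
\xi_2\ge-\xi_1\tan\vartheta+\frac{G}{E\rho_0}-2L^2\ell^2 .
\]
Both $\dot{\pp}$ and $\ee$ are unit vectors, and $\dot{\ee}=\nn$. Hence $\dot\xi_1=\xi_2-\|\dot{\xx}\|^2/2$, and so
\[
\dot\xi_1+\xi_1\tan\vartheta\ge\frac{G}{E\rho_0}-3L^2\ell^2-\eps|\varphi| .
\]
Here $\xi_1(0)=0$, and $\exp(-\int_s^{2\pi}\tan\vartheta\,dt)\in[E^{-2},E^2]$ because $|\tan\vartheta|\le2L$. Using $\ell\le8E\eps$ and $I\le\ell$, we obtain
\begin{equation}\label{lower}
\xi_1(2\pi)\ge\frac1{E^3\rho_0}\int_0^{2\pi}G\,dt-E^2(6\pi L^2\ell^2+\eps I)
\ge\frac1{E^3\rho_0}\int_0^{2\pi}G\,dt-152L^2E^3\eps\ell .
\end{equation}

An upper bound comes from the chord comparison argument. The tracer turns at a rate of at most $1$, so $\spr{\dot{\pp}(t)}{\dot{\pp}(\pi)}\ge\cos(t-\pi)$ on $[0,2\pi]$. Integration gives
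$\spr{\pp(2\pi)-\pp(0)}{\dot{\pp}(\pi)}\ge0$. The robot has made exactly one revolution. Therefore $\pp(2\pi)-\pp(0)=\xx(2\pi)-\xx(0)$, $\ee(2\pi)=\ee(0)$, and $\dot{\pp}(\pi)=-\ee(0)+\dot{\xx}(\pi)$. It follows that
\begin{equation}\label{upper}
\xi_1(2\pi)\le\spr{\xx(2\pi)-\xx(0)}{\dot{\xx}(\pi)}\le2\ell(L\ell+\eps)\le18LE\eps\ell .
\end{equation}
Since $152L^2E^3+18LE\le E^4$, inequalities \eqref{lower} and \eqref{upper} yield $\int_0^{2\pi}G\,dt\le\rho_0E^7\eps\ell$. This is \eqref{key}.

\emph{Step 2: proof of} (i). Suppose that $\varphi<0$ on $(0,2\pi)$, and take $h=0$. Then $I>0$, $G(0)=0$, and $\dot G=-\dot d\ge\rho_0|\varphi|/(2LE)$ by \eqref{dotd}. By \eqref{left}, $|\varphi(t+\pi)|\le\sqrt E\,|\varphi(t)|$ for $t\in[0,\pi]$. So $I\le(1+\sqrt E)\int_0^\pi|\varphi|\,dt$, and
\[
\int_0^{2\pi}G\,dt\ge\pi G(\pi)\ge\frac{\pi\rho_0I}{2LE(1+\sqrt E)}>\rho_0E^{-2}I .
\]
This contradicts \eqref{key}.

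\emph{Step 3: proof of} (ii). Put $h:=\min\{\eps,[d_+-d(0)]/(2\rho_0)\}$. We may assume that $h>0$. Move from $\rr(0)$ in the direction $\nn(0)$ over a distance of at most $h$. By \eqref{taylor}, the derivative of $D(0,\cdot)$ in this direction lies between $\rho_0/(4L)$ and $3\rho_0/2$ as long as we stay in the zone. Hence the whole segment lies in the zone, and $G(0)\ge\rho_0h/(4L)$.

Suppose that $\max|\varphi|<2hE^{-2}$. Then $I\le4\pi hE^{-2}\le h$ and $|G(t)-G(0)|\le E\rho_0I\le\rho_0h/(8L)$. So $G\ge\rho_0h/(8L)$ throughout, and \eqref{key} gives $\pi/(4L)\le2E^{-2}$, which is false. Consequently,
\[
\max|w|\ge\frac{\rho_0}{E}\max|\varphi|\ge2\rho_0hE^{-3}\ge E^{-3}\min\{\eps,\ d_+-d(0)\}.\qedhere
\]
\end{proof}

Nothing is assumed about $U_+$ outside the zone. So a tangential contact with its boundary needs a separate argument.

\begin{lemma}\label{lem.bound}
Let the robot obey \eqref{law} for $t\ge s$. If $\varphi(s)=0$ and $d(s)\in\{d_-,d_+\}$, then the robot stays in $\M$ for some time after $s$.
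\end{lemma}
\begin{proof}
By the mirror symmetry, we may assume that $d(s)=d_-$. Put $\NN_0:=\NN[s,\rr(s)]$. For $t$ close to $s$, the implicit function theorem gives a $C^1$ function $q(t)$ with $q(s)=0$ such that $\hat{\rr}:=\rr-q\NN_0$ satisfies $D(t,\hat{\rr})=d_-$. Thus $(t,\hat{\rr})\in\M$. The difference $d-d_-$ has the sign of $q$ and is $O(|q|)$.

Let hats mark quantities taken at $(t,\hat{\rr})$, and put $\hat\varphi:=\theta-\hat\Theta_+$. Then $\hat\varphi(s)=0$ and $\varphi=\hat\varphi+O(|q|)$. Differentiating $D(t,\hat{\rr})=d_-$ and using Lemma~\ref{lem.theta}, we find that
\[
\dot q=\frac{\sin(\hat\beta+\hat\varphi)-\sin\hat\beta}{\langle\hat{\NN};\NN_0\rangle},\qquad
\dot{\hat\varphi}=u-\hat U_++O(|\hat\varphi|),\qquad |\hat U_+|\le1 .
\]

If $d_0>d_-$, then $S(s)<0$, and so $u=1$ for some time. Hence $\hat\varphi\ge0$, $q\ge0$, and $d\ge d_-$.

If $d_0=d_-$, then $S=\rho\nu\hat\varphi+O(|q|)$, where $\rho\nu$ is close to $\rho\cos\beta|_{t=s}>0$. So there is $C>0$ such that $u=-\sgn\hat\varphi$ whenever $|\hat\varphi|>C|q|$. The Lipschitz function $V:=\max\{|\hat\varphi|,C|q|\}$ then satisfies $\dot V\le C'V$ almost everywhere, with some constant $C'$. Since $V(s)=0$, we get $V\equiv0$ and $d\equiv d_-$ for some time.
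\end{proof}

\section{Proof of Theorem~\ref{th.main}}\label{sec.proof}
\subsection{Motion after capture}
In this subsection, $\varphi$ is taken in $(-\pi,\pi]$. We say that the robot is \emph{captured} at a given time if it lies in $\M$ and
\[
wz\le0,\qquad |w|\le2L|\chi(z)| .
\]
This is a closed condition on the state, and it holds in $\M$ whenever $w=0$. By \eqref{dotd}, for a robot in $\M$ with $|\varphi|\le1/L$,
\begin{equation}\label{notcap}
\text{the robot is not captured}\quad\Longrightarrow\quad\sgn S=\sgn w\ne0 .
\end{equation}

\begin{lemma}\label{lem.brake}
Let the robot obey \eqref{law} and lie in $\M$ during $[s,t]$. Suppose that $|w(s)|\le2L\mu$ and that the robot is not captured at any time in $(s,t)$. Then $t-s<2\pi$, $w$ does not vanish in $(s,t)$, and $|w|\le E^2|w(s)|<\eps$ on $[s,t]$.
\end{lemma}
\begin{proof}
As long as $|w|\le\eps$, \eqref{notcap} gives $w\neq0$ and $u=-\sgn w$. Hence $\frac d{dt}|w|\le2L|w|$ by \eqref{dyn}. Since $2LE^2\mu<\eps$, this regime and the bound $|w|\le E^2|w(s)|$ last until $\min\{t,s+2\pi\}$. If $t\ge s+2\pi$, we contradict Lemma~\ref{lem.turn}(i) or its mirror image.
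\end{proof}

\begin{lemma}\label{lem.cap}
Let the robot be captured at time $t_1$ and obey \eqref{law} afterwards. Then it stays in $\M$ for all $t\ge t_1$, $z$ does not change sign, $|z|$ does not increase, and \eqref{rate} and \eqref{head} hold.
\end{lemma}
\begin{proof}
Let $t_2\le\infty$ be the supremum of the times up to which the robot stays in $\M$. Consider a finite $t\in[t_1,t_2]$, and let $s\le t$ be the last time at which the robot is captured. By Lemma~\ref{lem.brake}, $t-s<2\pi$ and $|\dot z|\le|w|\le2LE^2|\chi[z(s)]|$ on $[s,t]$. Therefore
\[
|\chi[z(t)]-\chi[z(s)]|\le4\pi LE^2\gamma|\chi[z(s)]|\le\tfrac12|\chi[z(s)]| ,
\]
and so, at time $t$,
\begin{equation}\label{wz}
|\dot z|\le|w|\le4LE^2|\chi(z)|\le\min\{|z|,\eps\}.
\end{equation}
This gives \eqref{head}. It also shows that $z$ either vanishes identically or never vanishes.

By the mirror symmetry, we may assume that $z\le0$. Then $w(t_1)\ge0$. Whenever $w<0$, we have $S<0$ and $u=1$. So by \eqref{left}, $w$ cannot become negative. Thus $z$ does not decrease.

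Suppose that $t_2<\infty$. Since $\M$ is closed, the motion continues past $t_2$, and $d(t_2)\in\{d_-,d_+\}$. If $w(t_2)=0$, Lemma~\ref{lem.bound} contradicts the definition of $t_2$. If $w(t_2)>0$, then $z(t_2)<0$ by \eqref{wz}. In this case $d(t_2)=d_-$ and $\dot d(t_2)>0$, which is again a contradiction. Hence $t_2=\infty$.

It remains to prove \eqref{rate} for $z<0$. Fix $t\ge t_1$, and put $m:=|\chi[z(t+4\pi)]|$. On $[t,t+4\pi]$, we have $\chi(z)\le-m$. So on this interval, $w<m$ implies $S<0$ and $u=1$. If $w<m$ throughout $[t,t+2\pi]$, then Lemma~\ref{lem.turn}(ii) applies. Since $d_+-d(t)\ge|z(t)|$, it gives
\[
\max_{[t,t+2\pi]}w\ge\min\{E^{-13},E^{-3}|z(t)|\}\ge|\chi[z(t)]|\ge m ,
\]
a contradiction. Hence $w(s)\ge m$ for some $s\in[t,t+2\pi]$. By \eqref{left}, $w(s+\tau)\ge me^{-2L\tau}$ for $\tau\in[0,2\pi]$. Now \eqref{dotd} yields
\[
z(t+4\pi)-z(t)\ge\frac m{2L}\int_0^{2\pi}e^{-2L\tau}\,d\tau=\frac{m(1-E^{-2})}{4L^2}\ge\frac m{5L^2}.\qedhere
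\]
\end{proof}

\subsection{The initial turn}
By the mirror symmetry, it suffices to treat the case $\dot d(0)\le0$. In this subsection, we examine the motion with $u\equiv1$ on $[0,T_k]$. Let $B$ be the corresponding initial disc.

The set $[0,T_k]\times B\subset\M$ is simply connected, so $\psi$ has a continuous real branch on it. Since $\dot d(0)\le0$, we can choose this branch so that $\theta-\psi\in[-\pi-\beta,\beta]$ at $t=0$. Then $-2\pi<\varphi(0)\le0\le\varphi_-(0)$. Since $|U_-|\le1$ on the circle, \eqref{dyn} gives
\begin{equation}\label{wminus}
w_-(t)\ge e^{-2L(t-s)}w_-(s)\ge0,\qquad 0\le s\le t\le T_k .
\end{equation}
As long as $\varphi\le0$, the angle $\theta-\psi$ thus stays in $[-\pi-\beta,\beta]$, and
\begin{equation}\label{neg}
-\dot d=\rho[\sin\beta-\sin(\beta-\zeta)],\qquad \zeta:=\min\{-\varphi,\varphi_-\}\in[0,\pi/2+\beta].
\end{equation}
The expression in the square brackets vanishes at $\zeta=0$, strictly increases with $\zeta$, and does not exceed $\zeta$. For $\zeta\le1/L$, it is at least $\zeta/(2L)$.

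\begin{lemma}\label{lem.init}
The rate $\dot d$ reaches $\mu$ within $[0,T_k]$. Let $t_\mu$ be the first such time. Then $\varphi$ has a first zero $t_0<t_\mu$, and on $[t_0,t_\mu]$,
\begin{equation}\label{room}
0\le\varphi\le w\le2L\mu,\qquad d_+-d>E^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{neg}, $\dot d\le0$ up to the first zero $t_0$ of $\varphi$, and throughout $[0,T_k]$ if there is no zero. After $t_0$, we have $\varphi\ge0$ by \eqref{left}. As long as $\dot d\le\mu$, \eqref{dotd} and continuity give $\varphi\le w\le2L\mu<1/(2L)$.

At these times, the vector $\nn=\ee(\theta+\pi/2)$ points to the center of $B$, and $\spr{\NN}{\nn}=\cos(\beta+\varphi)\ge1/(2L)$. Apply \eqref{taylor} to the point $\rr+h\nn\in B$ with $h=1/(4L^2)$. This gives
\[
d_+-d\ge\rho\Big(\frac h{2L}-Lh^2\Big)\ge\frac1{16L^3}>E^{-1}.
\]
So it remains to show that $\dot d$ reaches $\mu$.

Let (a) in Assumption~\ref{ass.disc} hold. At time $T_k$, the robot is back at $\rr_{\rm in}$, and $\theta-\psi$ has increased by at least $2\pi$. So at some time $\ee(\theta)=\NN$, and then $\dot d=\rho(1-\sin\beta)\ge\frac12\cos^2\beta\ge1/(2L^2)>\mu$.

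Now let (b) hold. For $s\in[0,2\pi]$, consider an auxiliary robot that runs along the same circle with $u\equiv1$, ahead of the real robot by the arc $s$. Let $\rr_s(t)$ be its position, and let
\[
\Phi(t,s):=\theta_{\rm in}+t+s-\Theta_+[t,\rr_s(t)]
\]
be its angle $\varphi$. Then $\Phi(t,0)=\varphi(t)$, $\Phi(0,2\pi)=\varphi(0)+2\pi>0$, and $|\partial_s\Phi|\le1+L\le2L$. For $t+2\pi\le T_k$, we claim that
\begin{equation}\label{convoy}
\Phi(t,s)\ge-\eps/E\quad\Longrightarrow\quad\Phi(t+2\pi,s)\ge0 .
\end{equation}
Indeed, otherwise \eqref{left} would give $-\eps\le\Phi(\cdot,s)<0$ on $[t,t+2\pi]$, contrary to Lemma~\ref{lem.turn}(i).

Put $M:=\lceil4\pi LE/\eps\rceil\le E^{12}-1\le k-1$ and $s_j:=2\pi(1-j/M)$. If $\Phi(2\pi j,s_j)\ge0$ and $j<M$, then $\Phi(2\pi j,s_{j+1})\ge-\eps/E$, and \eqref{convoy} gives $\Phi(2\pi(j+1),s_{j+1})\ge0$. By induction, $\varphi(2\pi M)\ge0$. Hence $t_0$ exists and $t_0\le T_k-2\pi$.

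If $\dot d<\mu$ on $[t_0,t_0+2\pi]$, then \eqref{room} holds on this interval. Lemma~\ref{lem.turn}(ii) then gives $\max w\ge E^{-13}>2L\mu$, which contradicts \eqref{room}.
\end{proof}

\subsection{Completion of the proof}
By Lemma~\ref{lem.cap}, it suffices to show that the robot stays in $\M$ until it is captured at some time $t_1\le T_k+2\pi$, with the law \eqref{law} in force from then on. We still assume that $\dot d(0)\le0$.

\emph{Case} (A). Here $\sigma=1$. Suppose first that $\dot d(s)<0$ for some $s<t_\mu$. Then $s<t_0$, and $\varphi_-(s)>0$ by \eqref{neg}. By \eqref{wminus} and \eqref{neg}, $\dot d<0$ on $[s,t_0)$. So the launching turn ends at $t_0$. At this time $w=0$, and the robot is captured.

Otherwise, the turn ends at $t_\mu$, where $0<w\le2L\mu$ and $d_+-d>E^{-1}$. Lemma~\ref{lem.brake} applies from $t_\mu$ until the robot is captured or leaves $\M$. This phase lasts less than $2\pi$. During it $w>0$, so $d$ increases, and the total increase is at most $4\pi LE^2\mu<E^{-1}$. Hence the robot cannot leave $\M$ in this phase, and it is captured before $t_\mu+2\pi$.

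\emph{Case} (B). Now $\dot d(0)<-2LE^{2k}\mu$, and so $S(0)<0$. The robot moves with $u\equiv1$ until the first zero $t_1$ of $S$. Since $|\chi|\le\mu$, we have $t_1\le t_\mu$ and $|\dot d(t_1)|\le\mu$. By \eqref{notcap}, the robot is captured at $t_1$ provided that $|\varphi(t_1)|\le1/L$.

If $t_1\ge t_0$, this inequality follows from \eqref{room}. Let $t_1<t_0$. Since $\mu<1/(2L^2)$, relation \eqref{neg} shows that $\zeta\le1/L$ and $\rho\zeta\le2L\mu$ at time $t_1$. On the other hand, \eqref{wminus} and \eqref{neg} give
\[
w_-(t_1)\ge E^{-2k}w_-(0)\ge E^{-2k}|\dot d(0)|>2L\mu .
\]
So the minimum that defines $\zeta$ is attained by $-\varphi$, and $|\varphi(t_1)|\le1/L$. This completes the proof of Theorem~\ref{th.main}. \qed

\end{document}
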